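# Tight lower bounds for codebook generation with context-coded indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern-matching document compressor sends a codebook and one pattern index for each of $n$ glyphs. Zhang, Danskin and Young gave an approximation algorithm for choosing the codebook when indices are free, and proposed charging for indices in context. We determine how far this proposal can be carried in polynomial time when indices are charged their empirical entropy of a fixed order $r\ge1$.

Suppose each glyph matches at most $\lambda$ patterns. For every $\epsilon>0$ and large enough $\lambda^r$, it is NP-hard to come within $(1-\epsilon)r\log_2\lambda$ bits per glyph of the optimum. A randomized algorithm matches the leading term when patterns are free. It handles priced patterns with a factor $O(\lambda r\log k)$ on their cost and $1+O(1/\log k)$ on distortion, where $k$ is the number of candidate patterns.

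For unbounded $\lambda$, ignoring context gives a logarithmic factor on cost and distortion, plus $(\log_2 n)/(r+1)$ bits per glyph. The constant $1/(r+1)$ cannot be lowered unless NP $\subseteq$ BPP.

## 1 INTRODUCTION

Apart from glyph positions, the output of a pattern-matching document compressor has up to three parts:

- **Codebook:** the bitmaps of the chosen patterns.
- **Indices:** for each glyph in reading order, the name of the pattern that stands for it.
- **Residuals:** in lossless mode, the corrections that turn patterns back into glyphs.

Zhang, Danskin and Young [18] minimize the size of the first and third parts by reduction to the fixed-cost $k$-median problem. Their greedy algorithm, GKM, comes within a factor $1+\ln n$ in graphs obeying the triangle inequality. Their system compresses the indices with a context model, but GKM takes no account of this. They end by proposing to add the index cost to the objective. They expect a small effect, seen mostly when a glyph is tied between two patterns such as "l" and "1".

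We formalize the proposal as follows. A *document* has $n$ glyphs and a set $P$ of $k$ candidate patterns with costs $c(p)\ge0$. Glyph $i$ has a nonempty *list* $L_i\subseteq P$ of matching patterns, at distances $d_i(p)\ge0$. A *spelling* is a sequence $x\in L_1\times\dots\times L_n$. Its *cost* $c(x)$ is the total cost of the distinct patterns it uses, and its *distortion* is $d(x)=\sum_i d_i(x_i)$. Its *length* is

$$\operatorname{len}(x)=c(x)+d(x)+nH_r(x),\qquad H_r(x)=H(x_I\mid x_{I-r},\dots,x_{I-1}),$$

where $I$ is a uniform position, positions are cyclic, and $\log$ is base 2. The term $nH_r$ is the usual idealization of an order-$r$ context coder. A two-pass coder attains it up to $O(k^{r+1}\log n)$ bits. Throughout, $r\ge 1$ is fixed, and $\lambda\ge2$ bounds the list sizes.

Our main result is that an efficient compressor must waste about $r\log\lambda$ bits per glyph in the worst case, as $\lambda^r\to\infty$ (Section 3). A two-way tie offers only one bit of freedom, yet with long contexts such ties cost almost $r$ bits each. The reason is that the $r$ choices visible in a context can jointly name one of $\lambda^r$ labels in a hard constraint problem, and each new glyph can test that label afresh. The obstacle is that a compressor may instead use its choices as memory, to help predict something else. We prevent this with a device from secure computation.

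Section 4 gives an algorithm with the same leading term. Section 5 shows that with unbounded lists, GKM already has the best possible additive term, to leading order. Both lower bounds also hold in the graph formulation of [18].

## 2 PREVIOUS WORK

With no context and $c=d=0$, the problem is minimum-entropy set cover, introduced by Halperin and Karp [8]. Cardinal, Fiorini and Joret [3] showed that the greedy algorithm wastes at most $\log e\approx1.44$ bits per element, whatever the list sizes, and that doing better is NP-hard. For lists of size two they gave an algorithm that wastes at most one bit [4].

With $c=0$, our length is the objective used in fixed-slope universal lossy compression [16, 12]. Jalali, Montanari and Weissman [11] showed that the Viterbi algorithm minimizes it once the right context model is known. They obtain a model by concave minimization or by an iterative heuristic. That literature fixes the alphabet and lets $r$ grow, whereas our alphabet is part of the input. Hardness is also known for the related problems of training probabilistic automata [1] and grammars [5]. We know of no earlier approximation threshold for our objective with $r\ge1$.

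We need two standard facts. A *window* is a run of $r+1$ consecutive symbols, and its *context* is its first $r$ symbols. In terms of context counts $n_a$ and window counts $n_w$,

$$nH_r=\sum_a n_a\log n_a-\sum_w n_w\log n_w .$$

So adding or deleting a window changes $nH_r$ by at most $\log(en)$. Second, a *model* $Q$ assigns a subprobability distribution on $P$ to every context. Writing $\Lambda_Q(x)=-\sum_{i=r+1}^n\log Q(x_i\mid x_{i-r},\dots,x_{i-1})$, we have

$$\min_Q\Lambda_Q(x)\le nH_r(x)\le\min_Q\Lambda_Q(x)+r\log(en).\tag{1}$$

## 3 THE LOWER BOUND FOR BOUNDED TIES

### 3.1 Projection games.

A *projection game* is a bipartite multigraph $(U,V,E)$ without isolated vertices, with a map $\pi_e:\Sigma\to\Gamma$ on each edge. A labeling gives each $u\in U$ a label in $\Sigma$ and each $v\in V$ a label in $\Gamma$. It satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value*, $\mathrm{val}$, is the largest fraction of edges that a labeling satisfies. Randomized labelings do no better.

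Minzer and Zheng [15] proved the following. For every $\epsilon>0$, every sufficiently large power of two $q$, and every $\delta>0$, it is NP-hard to distinguish $\mathrm{val}\ge1-\delta$ from $\mathrm{val}\le q^{-(1-\epsilon)}$ in games with $|\Sigma|,|\Gamma|\le q$.

### 3.2 A garbled document

Fix $r$ and $\lambda$, and take a game with $|\Sigma|,|\Gamma|\le\lambda^r$. By duplicating labels, assume $\Sigma=\mathbb Z_\lambda^r$, with coordinates indexed modulo $r$. Set

$$\ell=2r(2r+1)\lambda,\qquad m=\big((8r+4)\lambda\big)^{8r+4}.$$

Regard $\Gamma$ as a subset of $\mathbb Z_m$ and $V$ as a cyclic group, and let $\Omega=V\times\mathbb Z_m$. Let $\phi(v)$ be the fraction of edges at $v$.

The basic gadget is a garbled truth table in the style of Yao [17] and of Feige, Kilian and Naor [7]. To *garble* a table $F:\mathbb Z_\lambda^{r+1}\to\Omega$, choose a uniform shift $\alpha=(\alpha_0,\dots,\alpha_r)$. Then choose tables $F^0,\dots,F^r$ uniformly, subject to

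$$F^0(\beta)+\dots+F^r(\beta)=F(\beta-\alpha)\quad\text{for all }\beta .$$

For $a\in\mathbb Z_\lambda$, the *share* $s^j(a)$ consists of the number $a+\alpha_j$ and the restriction of $F^j$ to $\{\beta:\beta_j=a+\alpha_j\}$. Shares lie in $A=\mathbb Z_\lambda\times\Omega^{\lambda^r}$. The pattern set is $P=A^{r+1}$.

For $b=(b_0,\dots,b_r)$ and $t\in\mathbb Z_\ell$, let $\sigma_t(b)\in\Sigma$ be the label whose coordinate $t-j$ is $b_j$, for $0\le j<r$. The following experiment produces a block of $\ell$ glyphs.

GARBLED-BLOCK

1. Let $u$ be the left end of a uniform edge.
2. *For each* $t\in\mathbb Z_\ell$, independently *do* steps 3–5.
3. Choose uniformly an edge $e_t=(u,v_t)$ at $u$, and $z_t\in\mathbb Z_m$.
4. Let $F_t(b)=(v_t,\pi_{e_t}(\sigma_t(b)))$ if $b_0=b_r$, and $F_t(b)=(v_t,z_t)$ otherwise.
5. Garble $F_t$, obtaining shares $s_t^j(\cdot)$.
6. Give glyph $t$ the list $\{(s_t^0(a),s_{t+1}^1(a),\dots,s_{t+r}^r(a)):a\in\mathbb Z_\lambda\}$.

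The $\lambda$ patterns of a list are distinct, so a spelling makes a well-defined *choice* $a$ at each glyph. Let $G_t$ denote everything drawn in steps 3–5 for index $t$.

The experiment has polynomially many outcomes $\omega$. The document consists, for each $\omega$, of $1+\lceil M\Pr(\omega)\rceil$ consecutive copies of its block. Here $M$ is a large polynomial in the size of the game, and $c=d=0$.

### 3.3 Analysis.

A window reveals one table entry and nothing else.

**Claim 1:** *There is a map $D:P^{r+1}\to\Omega$, all of whose fibers have size $N=k^{r+1}/|\Omega|$, with the following property. Fix $u,t,e_t,z_t$, and fix the choice $b_j$ at glyph $t-j$ for $0\le j\le r$. Then the window ending at $t$ is uniform on $D^{-1}(F_t(b))$, and its context is uniform on $P^r$.*

**Proof:** Consider the shares $s^0(b_0),\dots,s^r(b_r)$ of one table $F$. Their first components form the uniform vector $\beta=b+\alpha$. At the point $\beta$ they display all $r+1$ summands of $F(b)$. At every other point they omit a summand, so the summands displayed there are uniform and independent. Hence the shares are uniform subject to one condition: the entries at $\beta$ sum to $F(b)$. In particular, any proper subset of the shares is uniform.

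Share $j$ of table $t$ sits in glyph $t-j$. The window therefore holds all $r+1$ shares of table $t$, and a proper subset of the shares of every other table. Its context holds no complete set. Different tables are independent given $u$. Let $D$ read $\beta$ from the complete set and add up the entries at $\beta$. ∎

Put $h_0=\log N-r\log k+H(\phi)$.

**Claim 2:** *If $\mathrm{val}\ge1-\delta$, some spelling has $H_r\le h_0+2+\delta r\log\lambda$. For any game, every spelling has $H_r\ge h_0+\log(1/\mathrm{val})-5$.*

**Proof:** Draw an outcome $\omega$, a uniform copy of its block other than the first, and an independent uniform position $T\in\{1,\dots,\ell\}$ in that copy. Each copy has probability at most $1/M$, and there are at most $M+2O$ copies, where $O$ is the number of outcomes. So the position is within total variation $2O/M$ of uniform.

Let $W$ be the window of the spelling that ends there, and $C$ its context. Take $M\ge k^{r+2}$ large enough that, by continuity of entropy, every spelling satisfies

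$$|H_r-H(W)+H(C)|\le1.\tag{2}$$

*The upper bound.* Take an optimal labeling, and at glyph $t$ choose coordinate $t$ of the label $\sigma$ of $u$. Then $b_0=b_r$ in $W$, and $D(W)=(v,\pi_e(\sigma))$ for a uniform edge $e=(u,v)$. By Claim 1, $H(C)=r\log k$ and $H(W)=\log N+H(D(W))$. Fano's inequality gives $H(D(W))\le H(\phi)+1+\delta\log|\Gamma|$. Now apply (2).

*The lower bound.* An arbitrary spelling may base its choices on all the randomness in the block. We first bound how much it can do so.

Let $B=(B_{1-r},\dots,B_\ell)$ be its choices on the sampled copy and on the $r$ glyphs before it. Let $X$ indicate that $B_T\ne B_{T-r}$, and put $\rho=\Pr[X=1]$. With $h_2$ the binary entropy, the chain rule, Fano's inequality and concavity give

$$H(B)\le r\log\lambda+\ell\,\big(h_2(\rho)+\rho\log\lambda\big).$$

The pair $(W,X)$ is a function of $u,T,B$ and $G_{T-r},\dots,G_{T+r}$. Let $\mu$ be its law. Let $\nu$ be its law when we keep $u,T,B$ but redraw the $G_t$ independently given $u$. By data processing,

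$$\mathrm{KL}(\mu\|\nu)\le\frac1\ell\sum_{t} I(B;G_{t-r},\dots,G_{t+r}\mid u)\le\frac{2r+1}{\ell}H(B).$$

For the second inequality, group the $t$ by residue modulo $2r+1$. Within a group the index intervals are disjoint, so the tuples are independent given $u$, and their mutual informations with $B$ sum to at most $H(B)$.

Gibbs' inequality against a coin of bias $1/(8r+4)$ gives $h_2(\rho)\le\rho\log(8r+4)+1/(4r+2)$. Substituting the values of $\ell$ and $m$,

$$2\,\mathrm{KL}(\mu\|\nu)\le2+\tfrac{\rho}{2}\log m.\tag{3}$$

Next we show that changing choices costs enough entropy to offset this. For any positive function $\psi$, Jensen's inequality gives $\mathbb E_\mu\log\frac{\nu^2}{\mu\psi}\le\log\sum\frac{\nu^2}{\psi}$. Equivalently,

$$H(\mu)\ge\mathbb E_\mu\log\frac1\psi-2\,\mathrm{KL}(\mu\|\nu)-\log\sum\frac{\nu^2}{\psi}.\tag{4}$$

Take $\psi(w,i)=\phi(v)\,m^{-i/2}$, where $D(w)=(v,z)$ and $i\in\{0,1\}$. Whatever the choices, the first component of $D(W)$ is $v_T$, which has law $\phi$. So the first term on the right of (4) equals $H(\phi)+\frac\rho2\log m$.

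By Claim 1, $\nu(w,i)=\bar\nu(D(w),i)/N$, where $\bar\nu$ is the law of $(D(W),X)$ after redrawing. Since $\sum_z\bar\nu(v,z,i)\le\phi(v)$,

$$\sum\frac{\nu^2}{\psi}\le\frac1N\Big(\sum_v\max_z\bar\nu(v,z,0)+\sqrt m\sum_v\max_z\bar\nu(v,z,1)\Big).$$

After redrawing, the label named by the choices is independent of $e_T$ given $u$, so it is a randomized labeling of $U$. Labeling each $v$ with its maximizing $z$ shows that the first sum is at most $\mathrm{val}$. When $X=1$ the second component of $D(W)$ is uniform, so $\bar\nu(v,z,1)\le\phi(v)/m$. Also $m^{-1/2}\le1/|\Gamma|\le\mathrm{val}$. Therefore $\sum\nu^2/\psi\le2\,\mathrm{val}/N$.

Insert this and (3) in (4). The terms in $\rho$ cancel, leaving

$$H(W,X)\ge\log N+H(\phi)+\log(1/\mathrm{val})-3.$$

Finally use $H(W)\ge H(W,X)-1$, $H(C)\le r\log k$, and (2). ∎

**Corollary 1 (main result):** *For every $\epsilon>0$ there is a $K$ such that the following holds for all fixed $r\ge1$ and $\lambda\ge2$ with $\lambda^r\ge K$. Given a number $h$ and a document with $c=d=0$ and lists of size $\lambda$, it is NP-hard to distinguish*

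$$\min_xH_r(x)\le h\qquad\text{from}\qquad\min_xH_r(x)> h+(1-\epsilon)\,r\log\lambda .$$

**Proof:** Apply [15] with error $\epsilon/2$, with $q$ the largest power of two not exceeding $\lambda^r$, and with $\delta=1/(r\log\lambda)$. Take an integer $h\in[h_0+3,h_0+5]$. Claim 2 gives a gap of $(1-\epsilon/2)r\log\lambda-O(1)$, with an absolute constant. ∎

This covers both two-way ties with long contexts and many-way ties with a single symbol of context.

## 4 A MATCHING ALGORITHM

Empirical entropy is concave in the window counts, so the obvious relaxation cannot be minimized by convex programming. We use a different one, and round it by perturbing the model. The perturbation is akin to the Poisson representation of Li and El Gamal [13]. The pruning step follows the filtering idea of Lin and Vitter [14].

### 4.1 The perturbed Viterbi algorithm

The relaxation has three kinds of variables:

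- For $r<i\le n$, a distribution $f_i$ on $L_{i-r}\times\dots\times L_i$. Consecutive distributions must agree on their overlap. Write $f[i,p]$ for the resulting probability that glyph $i$ receives $p$.
- A model $Q$ with all entries at least $1/(2k)$.
- For each pattern $p$, a number $z_p$ with $\max_i f[i,p]\le z_p\le1$.

Put $\eta=1/((r+1)\log(2k))$. Writing a window as a context $a$ followed by a pattern $b$, define

$$\bar d=\sum_{i,p}f[i,p]\,d_i(p),\qquad R=\sum_{i>r}\sum_{a,b}f_i(a,b)\log\frac{f_i(a,b)}{Q(b\mid a)},$$

$$\Phi=\frac\lambda\eta\sum_pc(p)z_p+\frac{\bar d}{1-\eta}+R.$$

If $c=0$, we take $\eta=0$ and omit the first term. Relative entropy is jointly convex, so $\Phi$ is convex.

PERTURBED-VITERBI

1. Minimize $\Phi$ to within an additive 1.
2. Let $L_i'=\{p\in L_i:f[i,p]\ge\eta/\lambda\}$.
3. *For each* context $a$, let $\xi_{ab}=\min(\lambda,1/U_{ab})$ for all $b\in P$, with the $U_{ab}$ independent and uniform on $(0,1)$. Redraw this row *until* $\sum_b\xi_{ab}Q(b\mid a)\le2+2\ln\lambda$.
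4. Let $\tilde Q(b\mid a)=\xi_{ab}Q(b\mid a)$.
5. *Return* the $y\in\prod_iL_i'$ minimizing $d(y)+\Lambda_{\tilde Q}(y)$, found by dynamic programming.

Since $\mathbb E\,\xi_{ab}=1+\ln\lambda$, each draw in step 3 succeeds with probability at least $1/2$. The expected running time is polynomial for fixed $r$.

### 4.2 Analysis.

We compare both the relaxation and the output with

$$\Psi=-\log\sum_{x\in\prod L'_i}2^{-d(x)-\Lambda_Q(x)}.$$

**Claim 3:** $\Psi\le\bar d/(1-\eta)+R+n(r\log\lambda+3)$.

**Proof:** Let $Y$ be the order-$r$ Markov chain whose windows have laws $f_i$. The context at any position takes at most $\lambda^r$ values, so $H(Y)\ge\sum_{i>r}(H(f_i)-r\log\lambda)$. Hence

$$\mathbb E\Lambda_Q(Y)-H(Y)\le R+nr\log\lambda.$$

Obtain $Y'$ by replacing each $Y_i\notin L_i'$ with the member of $L_i'$ that minimizes $d_i$. Each position changes with probability at most $\eta$. This has three effects:

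- $\mathbb E\,d_i(Y_i')\le\mathbb E[d_i(Y_i)\mid Y_i\in L_i']$, so $\mathbb E\,d(Y')\le\bar d/(1-\eta)$.
- Each term of $\Lambda_Q$ lies in $[0,\log 2k]$ and changes with probability at most $(r+1)\eta$. So $\mathbb E\Lambda_Q$ grows by at most $n$.
- By Fano's inequality, $H(Y)-H(Y')\le\sum_iH(Y_i\mid Y_i')\le n(1+\eta\log k)\le2n$.

Gibbs' inequality gives $\Psi\le\mathbb E[d(Y')+\Lambda_Q(Y')]-H(Y')$, which finishes the proof. ∎

**Claim 4:** $\mathbb E[d(y)+\Lambda_{\tilde Q}(y)]\le\Psi+r\log\lambda+n\log(3+r\ln\lambda)$.

**Proof:** All sequences here use the lists $L_i'$. For an $r$-tuple $a$ ending at position $i$, let $Z_i(a)$ be the sum, over its continuations, of $\prod_{j>i}2^{-d_j(x_j)}Q(x_j\mid x_{j-r},\dots,x_{j-1})$. Thus $Z_n=1$. For a context $a$ of position $i$,

$$q_{i,a}(b)=2^{-d_i(b)}Q(b\mid a)\,Z_i(a')/Z_{i-1}(a)$$

is a distribution on $L_i'$, where $a'$ is the last $r$ symbols of $ab$. It does not depend on $\xi$.

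A context can recur, so the path taken depends on the very perturbations it will meet later. We therefore control all contexts of a position at once. Define

$$T_i=\max_a\,\min_b\frac1{\xi_{ab}\,q_{i,a}(b)}.$$

Fix $a$ and $t\ge1$. The patterns with $q_{i,a}(b)\ge1/(t\lambda)$ have total mass at least $1-1/t$. In a single draw, each of them independently achieves $\xi_{ab}q_{i,a}(b)\ge1/t$ with probability $\min(1,tq_{i,a}(b))$. So all fail with probability at most $e^{1-t}$. The conditioning in step 3 at most doubles this. A union bound gives $\Pr[T_i>t]\le2\lambda^re^{1-t}$, and integration gives $\mathbb ET_i\le3+r\ln\lambda$.

Choose the first $r$ symbols so that they carry at least a $\lambda^{-r}$ fraction of the sum $2^{-\Psi}$. Thereafter choose $b$ to maximize $\xi_{ab}q_{i,a}(b)$. The factors $Z_i$ telescope, so this spelling has

$$d+\Lambda_{\tilde Q}\le\Psi+r\log\lambda+\sum_{i>r}\log T_i.$$

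The output is at least as good. Take expectations and apply Jensen's inequality. ∎

**Corollary 2:** *For every spelling $x$, the output $y$ satisfies*

$$\mathbb E\operatorname{len}(y)\le\lambda(r+1)\log(2k)\,c(x)+\frac{d(x)}{1-\eta}+nH_r(x)+n\big(r\log\lambda+2\log(3+r\ln\lambda)+5\big)+O(r\log(\lambda n)).$$

*When $c=0$, the coefficient of $d(x)$ is 1.*

**Proof:** Put all the mass of $f$ on $x$, let $z$ indicate its patterns, and average its best model with the uniform one. By (1), this feasible point has $R\le nH_r(x)+n$, which bounds the minimum of $\Phi$.

Every pattern used by $y$ has $z_p\ge\eta/\lambda$, so $c(y)$ is at most the first term of $\Phi$. Since $\tilde Q/(2+2\ln\lambda)$ is a model, (1) gives

$$nH_r(y)\le\Lambda_{\tilde Q}(y)+n\log(2+2\ln\lambda)+r\log(en).$$

Combine these bounds with Claims 3 and 4. ∎

So for long documents with free patterns, unless NP $\subseteq$ BPP, the least waste achievable in randomized polynomial time is $(1\pm o(1))\,r\log\lambda$ bits per glyph as $\lambda^r\to\infty$.

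## 5 THE LOWER BOUND FOR UNBOUNDED TIES

Every sequence satisfies $(r+1)H_r\le H_0+\dots+H_r\le\log n$, because the middle sum is the entropy of a random window. So Hochbaum's algorithm [10], or GKM in its graph setting, guarantees

$$\operatorname{len}(y)\le(1+\ln n)\big(c(x)+d(x)\big)+\frac{n\log n}{r+1}\quad\text{for every }x,\tag{5}$$

without looking at the order of the glyphs. We show that the last term cannot be improved.

### 5.1 A tagged document

Dinur and Steurer [6, Corollary 1.4] proved that, for every constant $b$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log N)^{-b}$ in projection games of size $N$ with alphabets of size at most $N$. Split each left vertex into as many copies as its degree, and use a random copy whenever an edge is drawn. This keeps the value and makes the left end of a random edge uniform on $U$.

Fix $\gamma\in(0,1)$ and $\kappa\ge1$, and take $b=4\kappa+5$. Let $w$ and $\ell$ be large constants. Let $\mathbb F$ be a field of size $q\in[N^2,2N^2]$, and call the elements of $T=\mathbb F^w$ *tags*. A *noise vector* is $(\alpha,\alpha\beta,\dots,\alpha\beta^{w-1})$ for uniform $\alpha,\beta\in\mathbb F$. As in [2], its nontrivial Fourier coefficients are at most $w/q$, since a nonzero polynomial of degree below $w$ has fewer than $w$ roots.

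The patterns are $P=U\times\Sigma\times T$. Let $n$ be the least multiple of $\ell$ that is at least $q^{(w+1)/\gamma}$, so that $k\le n^\gamma$. Every pattern costs $n/(|U||T|\log^\kappa n)$, and $d=0$. The document consists of $n/\ell$ independent blocks.

TAGGED-BLOCK

1. Let $v$ be the right end of a random edge. Choose a uniform map $\tau:\Gamma\to T$.
2. *For* $j=1,\dots,\ell$, independently choose an edge $e_j=(u_j,v)$ at $v$ and a noise vector $\zeta_j$.
3. Give glyph $j$ the list $\{(u_j,\sigma,\tau(\pi_{e_j}(\sigma))+\zeta_j):\sigma\in\Sigma\}$.

### 5.2 Analysis.

As in Hirahara's work [9], planting random data lets the reduction defeat an arbitrary decoder.

**Claim 5:** *Fix $\epsilon>0$ and any lossless index coder, whose decoder may know the codebook. For large enough $w$, $\ell$ and $N$:*

*(a) If $\mathrm{val}=1$, some spelling has cost at most $n/\log^\kappa n$, and an order-1 model codes its indices in at most $\epsilon n\log n$ bits, including the model's description. It also has $H_1\le\epsilon\log n$.*

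*(b) If $\mathrm{val}\le(\log N)^{-b}$, then with probability $1-o(1)$ the coder spends more than $(\gamma-\epsilon)n\log n$ bits on every $x\in P^n$ that costs at most $n\log n$ and violates at most $n/\log n$ lists.*

**Proof:** (a) Spell by a perfect labeling. This uses at most $|U||T|$ patterns. Within a block, consecutive tags differ by a difference of two noise vectors. So each pattern has at most $Nq^4\le q^5$ successors within blocks.

Use the equal mixture of the uniform distribution on these successors and the uniform distribution on $P$. It spends at most $1+(5/w+1/\ell)\log n$ bits per glyph, which also bounds $H_1$. Its description takes $O(kq^5\log k)=o(n)$ bits.

(b) Put $g=\log^{\kappa+1}n$. Fix a codebook $S\subseteq P$ of cost at most $n\log n$, so $|S|\le g|U||T|$. Say that a block *collides* if two of its glyphs have listed patterns in $S$ whose labels project to the same element of $\Gamma$.

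Let $\theta_{u,\sigma}$ be the fraction of tags $t$ with $(u,\sigma,t)\in S$. Call $u$ *light* if $\sum_\sigma\theta_{u,\sigma}\le g^2$. All but a $1/g$ fraction of $U$ is light.

For $e=(u,v)$ and $z\in\Gamma$, let $X_{e,z}$ be the set of tags $t$ such that $(u,\sigma,t)\in S$ for some $\sigma\in\pi_e^{-1}(z)$. Its density is at most $\mu_{e,z}=\sum_{\sigma\in\pi_e^{-1}(z)}\theta_{u,\sigma}$. For independent noise vectors $\zeta,\zeta'$, Parseval's identity gives

$$\Pr[\tau(z)+\zeta\in X_{e,z}\text{ and }\tau(z)+\zeta'\in X_{e',z}]\le\mu_{e,z}\mu_{e',z}+(w/q)^2.$$

Consider the following randomized labeling. A light $u$ takes each label $\sigma$ with probability at least $\theta_{u,\sigma}/g^2$. A vertex $v$ draws an edge $e'$ at $v$, draws a label for its left end in the same way, and projects it. This labeling satisfies at most a $\mathrm{val}$ fraction of edges in expectation. So for independent edges $e,e'$ at a random $v$,

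$$\mathbb E\Big[\mathbf 1_{\text{both left ends light}}\sum_z\mu_{e,z}\mu_{e',z}\Big]\le g^4\,\mathrm{val}.$$

A block therefore collides with probability at most $\ell^2\big(2/g+g^4\,\mathrm{val}+N(w/q)^2\big)$, which is $o(1)$ because $\log n=O(\log N)$. By Hoeffding's inequality, more than an $\epsilon/6$ fraction of the blocks collide with probability $e^{-\Omega(n)}$. There are only $2^k=2^{o(n)}$ codebooks, so with probability $1-o(1)$ this happens for none of cost at most $n\log n$.

Say that $x$ *scatters* on a block if it respects the block's lists and its $\ell$ labels have distinct projections. On the event above, every $x$ as in (b) scatters on at least a $1-\epsilon/3$ fraction of the blocks.

Now fix $x\in P^n$ in advance. Given the edges and the noise, scattering on a block prescribes $\ell$ independent values of $\tau$. So $x$ scatters on that many blocks with probability at most

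$$2^{n/\ell}|T|^{-(1-\epsilon/3)n}\le2^{-(\gamma-\epsilon/2)n\log n},$$

since $\log|T|=(\gamma w/(w+1)-o(1))\log n$. At most $2^{k+1+(\gamma-\epsilon)n\log n}$ sequences have codes of at most $(\gamma-\epsilon)n\log n$ bits. A union bound finishes the proof. ∎

Fixed-length indices take at most $\gamma\log n+1$ bits each. So in case (b), no model of spelling or syntax fixed in advance gains appreciably over having none.

**Corollary 3:** *Fix $r,\kappa\ge1$ and $\epsilon>0$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm returns a spelling $y$ such that, for every spelling $x$,*

$$\operatorname{len}(y)\le(\log n)^\kappa\big(c(x)+d(x)\big)+\kappa\,nH_r(x)+\Big(\frac1{r+1}-\epsilon\Big)n\log n.$$

**Proof:** We may assume $\epsilon<1/(r+1)$. Apply Claim 5 with error $\epsilon'=\epsilon/(\kappa+3)$ and $\gamma=1/(r+1)-\epsilon'$. Take the two-pass order-$r$ coder, which here spends at most $nH_r+o(n)$ bits.

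In case (a), since $H_r\le H_1$, the algorithm returns length at most $(\frac1{r+1}-3\epsilon')n\log n+n$. In case (b), with probability $1-o(1)$ every spelling has length at least $(\frac1{r+1}-2\epsilon')n\log n-o(n)$. The returned length distinguishes the cases. ∎

### 5.3 The graph formulation

In [18] each glyph is a vertex of a directed graph, and any vertex may serve as a pattern. The hard documents for Corollaries 1 and 3 have $k\le\sqrt n$, and they transfer to that setting.

Append one glyph for each pattern and identify the two. Put $\Delta=\lceil\log^2n\rceil$. Let $d(i,j)=0$ if $i=j$, or if $i$ is an original glyph and $j\in L_i$. Otherwise let $d(i,j)=\Delta$. Give every vertex the same cost: $\Delta$ for Corollary 1, and the pattern cost, which exceeds $\Delta$, for Corollary 3. Distance zero is a transitive relation, so the triangle inequality holds. So does the condition $c(v)\le c(u)+d(u,v)$ of [18].

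A spelling extends to this graph by assigning the new glyphs to a pattern it already uses. Each part of its length grows by $O(\sqrt n\log^2n)$.

Conversely, take any assignment in the graph. An original glyph assigned outside its list accounts for at least $\Delta$ bits, in distortion or in the cost of its own vertex. Reassigning it changes $nH_r$ by only $O(\log n)$, and deleting the appended glyphs changes $nH_r$ by $o(n)$.

For Corollary 1, move each such glyph into its list. For Corollary 3, move them all to one fixed pattern, which costs $o(n)$. An assignment of length at most $n\log n$ has at most $n/\log n$ such glyphs, and Claim 5(b) allows that many violations. Both gaps therefore survive up to $o(n)$ bits.

## 6 DISCUSSION

Without context, and with free patterns and no distortion, the index cost can be minimized to within $\log e$ bits per glyph however large the ties are. A single symbol of context removes any such absolute bound. The unavoidable waste becomes about $r\log\lambda$ bits for bounded ties. For unbounded ties it reaches the $(\log n)/(r+1)$ bits that GKM attains in (5) by ignoring context.

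These are worst-case, asymptotic results, and they do not contradict the expectation that the effect is small on English text. The constant $K$ in Corollary 1 is not explicit. The gap there is additive, and it is small compared with the total entropy of the garbled documents.

We do not know the exact threshold for small parameters such as $r=1$, $\lambda=2$. Nor do we know the best factor on codebook cost in Corollary 2, although Corollary 3 shows that a polylogarithmic factor cannot be combined with $o(\log n)$ waste per glyph when lists are unbounded.
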